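\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\etal}{{\rm et~al.}}
\newcommand{\GSP}{{\sc GSP}}
\newcommand{\LSP}{{\sc LMSP}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Stability of Generalized Second Price Auctions\\ under Arbitrary Budget Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Search engines enforce budgets in the Generalized Second Price (GSP) auction by withholding or lowering the bids of the advertisers who run out of money. We ask whether any policy of this kind guarantees a pure Nash equilibrium among the advertisers. When budgets are public, none does. We exhibit one setting, with a single keyword, four slots and five players, that has no pure equilibrium under any policy, even a randomized one that knows the valuations. If ties follow fixed priorities, no finite multiplicative approximation of equilibrium can be guaranteed either. When players choose the budgets they declare, the answer is reversed. We construct a randomized pacing policy under which every single-keyword setting has a pure equilibrium. In this equilibrium the bids per click exceed the valuations, no budget is overstated, and the liquid welfare is within a factor $3+\ln k$ of the optimum for $k$ slots.
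\end{abstract}

\pagestyle{plain}

\section{Introduction}

The main theoretical argument for the \emph{Generalized Second-Price} (\GSP) auction is its stability. The auction is not truthful, but it always has a pure Nash equilibrium, and even one that is efficient and envy-free~\cite{EOS07,Varian07}. This argument assumes that advertisers can pay any amount, whereas a real advertiser submits a daily budget together with his bid.

D{\'i}az, Giotis, Kirousis, Markakis and Serna~\cite{DGKMS13} asked whether a second-price mechanism can respect budgets and remain stable. They examined several natural variants of \GSP, in which a player keeps one slot for the whole day. They found that the answer depends on the variant, and that making budgets public can destroy equilibria. They left open the setting closer to practice, where the engine moderates players as their budgets run down and players move between slots during the day.

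In that setting the engine has far more options. It can withdraw an advertiser when his money is gone (\emph{depletion}), exclude him from some of the queries (\emph{throttling}), or lower his bid (\emph{pacing}). It can combine these methods, vary them over time, and correlate them across advertisers. A counterexample for one rule therefore says little, since a better rule might repair it. The question we address is whether \emph{any} way of managing budgets makes \GSP\ stable.

\medskip
\noindent{\bf Our contribution.}
We answer this question for both public and private budgets, in the single-keyword model of~\cite{DGKMS13} extended with time sharing. A \emph{policy} may lower or withhold bids in any manner, provided that it respects the declared budgets and leaves alone every player who ends the day with money to spare. All equilibria in this paper are pure.

For public budgets, we show that every policy fails, and that all of them fail on the same setting (Theorem~\ref{thm:public}). Four slots and five players suffice. Such a setting exists whenever the click-through rates satisfy $\theta_2^2>\theta_1\theta_3$ and $\theta_4>0$ is small enough. If $\theta_2^2>\alpha^3\theta_1\theta_3$ and ties follow fixed priorities, then in every profile some player can obtain more than $\alpha$ times his utility, and $\alpha$ can be arbitrarily large. The budgets in these settings look harmless, as they suffice to pay for every envy-free equilibrium of the auction without budgets. The instability comes from what they permit after a deviation.

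For private budgets, which are part of a player's strategy, we construct a policy under which every setting has an exact equilibrium (Theorem~\ref{thm:private}). The policy runs ordinary \GSP\ when the declared budgets are positive and allow it. In the equilibrium, players submit high bids per click and control their spending through their declared budgets, which never exceed the true ones, and the policy ranks them by a lottery weighted by these budgets. The main difficulty is a deviating player who leaves part of his budget unspent, since his bid may not be touched. We show that his competitors can always afford to keep him in the same lottery. The equilibrium achieves the optimal liquid welfare up to a factor $3+\ln k$, and up to a constant for geometrically decaying click-through rates.

The contrast between public and private budgets that was observed in~\cite{DGKMS13} for particular static mechanisms thus holds for budget management as a whole. The engine can guarantee stability, but only by letting advertisers misreport their budgets.

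\subsection{Related work}

The equilibrium theory of \GSP\ without budgets is due to Edelman \etal~\cite{EOS07} and Varian~\cite{Varian07}, and the static model with budgets to Ashlagi \etal~\cite{ABHLT10}. Besides~\cite{DGKMS13}, the closest work is that of Arnon and Mansour~\cite{AM14}. They treat the depletion policy for a single slot, and prove that an equilibrium exists when players do not bid above their values. Feldman \etal~\cite{FMNP08} study time-shared slots for players who maximize clicks rather than profit. With public budgets, clinching auctions for sponsored search are truthful and Pareto-optimal~\cite{CHLS12,GML12}. The obstacle in Theorem~\ref{thm:public} therefore lies in managing budgets on top of \GSP, and not in the budgets alone.

Our definition of a policy abstracts the conditions of no unnecessary pacing, from Conitzer \etal~\cite{CKSS22}, and no unnecessary throttling, from Chen \etal~\cite{CKK21}. See~\cite{AK26,HLYW26} for recent work on pacing in position auctions. The equilibria in these papers are consistent states of the engine's controls for \emph{given} declarations. We study the game in which the declarations are chosen. Feng \etal~\cite{FLS24} analyze this game for first-price pacing, and show that an equilibrium exists for one item but not in general. Filos-Ratsikas \etal~\cite{FKL26} rule out approximate equilibria in simultaneous first-price auctions where bidders pick their own pacing multipliers. Each of these negative results concerns one fixed mechanism. We know of no earlier one that covers all policies.

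Liquid welfare was introduced in~\cite{DL14}, and is bounded for equilibria of position auctions in~\cite{KST26,Voudouris19}. The lottery we use is the nested contest of Clark and Riis~\cite{CR96}, which for one slot is the proportional mechanism of Kelly~\cite{Kelly97}. Fu \etal~\cite{FWZ22} proved that such contests have equilibria with heterogeneous players. Our Lemma~\ref{lem:contest} is a version of their result with budgets, and our welfare bound follows the deviation method of~\cite{CV16,ST13}. The new part of Theorem~\ref{thm:private} is that the contest can be carried out inside \GSP, against deviations in both the bid and the budget.

\section{Preliminaries}

There are $k$ slots with click-through rates $\theta_1>\dots>\theta_k>0$, where $\theta_s$ is the number of clicks that slot $s$ receives in a day. We set $\theta_s=0$ for $s>k$. There are $n\geq\max\{k,2\}$ players. Player $i$ has a \emph{valuation} $v_i>0$ per click and a \emph{budget} $B_i>0$ for the day. As in~\cite{DGKMS13}, he submits one \emph{value-bid} $b_i\ge0$ and one \emph{budget-bid} $g_i\geq0$, and there are no quality factors or reserve prices. All these numbers are finite. Budgets are \emph{public} if $g_i=B_i$ is imposed, and \emph{private} if each player chooses $g_i$ freely.

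\subsection{Second-Price Auctions under Budget Management}

A \emph{round} is an ordered list of some of the players, each with a nonnegative \emph{effective bid}, such that the effective bids do not increase along the list. The player in position $s$ receives slot $s$. His price per click is the next effective bid, or zero if he is last. A round is thus an ordinary \GSP\ auction.

A \emph{schedule} is a probability distribution over rounds, where probabilities stand for fractions of the day. We write $x_i$ and $P_i$ for the expected clicks and the expected payment of player $i$. His utility is $u_i=v_ix_i-P_i$ if $P_i\leq B_i$, and $-\infty$ otherwise. We call him \emph{exhausted} if $P_i=g_i$.

\begin{definition}[Policy]\label{def:policy}
A schedule is \emph{admissible} for a profile of bids if, for every player $i$,
\begin{enumerate}
\item[(A1)] his effective bid never exceeds $b_i$;
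\item[(A2)] $P_i\leq g_i$;
\item[(A3)] if he is not exhausted, he is listed in every round with effective bid $b_i$.
\end{enumerate}
A \emph{policy} assigns an admissible schedule to every profile. It has \emph{fixed priorities} if, within each of its schedules, any two unexhausted players appear in the same relative order in all rounds.
\end{definition}

Having fixed priorities only restricts how ties between unexhausted players are resolved. Any a priori tie-breaking order, as assumed in~\cite{DGKMS13}, has this property.

The simplest policy is \emph{depletion}: run \GSP\ through the day, and withdraw each player at the moment his payment reaches his budget-bid. Throttling equilibria~\cite{CKK21} correspond to admissible schedules in which players are omitted independently at random. Pacing equilibria~\cite{CKSS22} correspond to admissible schedules in which every player has a constant effective bid. Definition~\ref{def:policy} does not ask a policy to be continuous, anonymous, online or computable.

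Every admissible schedule has the following two properties in every round.
\begin{enumerate}
\item[(F1)] No player's price per click exceeds his value-bid.
\item[(F2)] An unexhausted player $i$ is listed, and everyone ahead of him has a price per click of at least $b_i$.
\end{enumerate}

\subsection{Stable profiles}

\begin{definition}[Nash Equilibrium]
Fix a policy and let $\alpha\geq1$. A profile is an \emph{$\alpha$-equilibrium} if no player $i$ can obtain utility greater than $\alpha u_i$ by changing his own bids. A \emph{Nash equilibrium} is a $1$-equilibrium.
\end{definition}

A player with value-bid zero pays nothing, so all utilities in an $\alpha$-equilibrium are nonnegative.

\begin{definition}[Liquid Welfare]
The \emph{liquid welfare} of a schedule is $\sum_i\min\{v_ix_i,B_i\}$. We denote by $\mathrm{OPT}$ its maximum over all schedules, admissible or not.
\end{definition}

\section{The Managed Second-Price Auction with Public Budgets.}\label{sec:public}

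When budgets are public, no choice of policy guarantees stability.

\begin{theorem}\label{thm:public}
Let $n>k\geq4$ and $\alpha\geq1$, and let $\theta_1>\theta_2>\theta_3>0$ satisfy $\theta_2^2>\alpha^3\theta_1\theta_3$. There are valuations, pairwise distinct public budgets, and a number $\delta>0$ such that, for all click-through rates of the remaining slots with $\theta_4<\delta$,
\begin{enumerate}
\item[(i)] no policy has a Nash equilibrium;
\item[(ii)] no policy with fixed priorities has an $\alpha$-equilibrium.
\end{enumerate}
\end{theorem}

The setting is chosen before the policy, so the theorem also covers policies that know the valuations.

The idea is to put conflicting demands on one bid. Three large players compete for the top three slots, and the lowest of them has to bid high, or else the second slot is too cheap for the other two to settle. His high bid keeps the small players in slots where they cannot spend their budgets. The policy must then leave their bids alone, and these bids make the third slot expensive. The small players cannot, however, afford to hold the third slot for long. The third large player therefore gains by bidding almost nothing and letting them run out of money. This last step is a form of the demand reduction known from uniform-price auctions~\cite{ACPRW14}.

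We now describe the setting. By the assumption on the click-through rates, we can choose $v$ and $h$ with
\[
0\le 1-\frac1\alpha<v<h<1-\frac{\alpha^2\theta_1\theta_3}{\theta_2^2}.
\]
We then choose $\eps>0$ so small that
\begin{align}
\theta_2(1-h)&>\frac{\alpha\theta_1}{\theta_2}(\alpha\theta_3+\eps)+3\eps,\label{eq:top}\\
\theta_3&>\alpha\theta_3(1-v)+3\eps.\label{eq:bottom}
\end{align}
This is possible because both inequalities hold at $\eps=0$. Let $\sigma=\eps/(\theta_1+1)$. There are three \emph{large} players, with valuation $1$ and budgets greater than $\theta_1$. The other $n-3$ players are \emph{small}. They have valuation $v$ and positive budgets whose sum is at most $\sigma^2$. We take all budgets distinct, write $B_{\min}$ for the least one, and set
\[
\delta=\min\Big\{B_{\min}\,\frac{h-v}{vh},\ \theta_3(1-v)\Big\}.
\]
Figure~\ref{fig:example} gives an example.

\begin{figure}[t]\centering
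\begin{tabular}{|c|c|c|c|c|c|}
\hline & Player 1 & Player 2 & Player 3 & Player 4 & Player 5\\
\hline Value & 1 & 1 & 1 & 0.4 & 0.4\\
\hline Budget & 4 & 3 & 2 & $2\cdot10^{-5}$ & $10^{-5}$\\
\hline
\end{tabular}
\caption{Public budgets for which no policy has a Nash equilibrium, with four slots of rates $(1,\,0.9,\,0.1,\,10^{-5})$. Here $\alpha=1$, $h=0.8$ and $\eps=0.011$.}
\label{fig:example}
\end{figure}

We first determine what a large player can secure against any policy. We write $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem:secure}
Let $i$ be a large player, $r\in\{1,2,3\}$ and $c\geq0$. If at most $r-1$ of the other large players bid more than $c$, then $i$ has a value-bid that gives him utility at least $\theta_r(1-c)^+-\eps$.
\end{lemma}
\begin{proof}
Let $z=c+\sigma$. If $z>1$, then $\theta_r(1-c)^+<\eps$ and bidding zero suffices. Otherwise let $i$ bid $z$. He pays at most $\theta_1<B_i$, so he is not exhausted. By (F1) and (F2), at most $r-1$ large players are ahead of him in any round.

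Let $q$ be the probability that he is not among the first $r$ players. In each such round one of the first $r$ slots is held by a small player, whose price per click is at least $z$. The small players together pay at most $\sigma^2$, so $q\theta_rz\leq\sigma^2$, and $q\theta_r\leq\sigma$ because $z\ge\sigma$. Hence
\[
u_i\geq(1-q)\theta_r(1-z)\geq\theta_r(1-z)-\sigma\geq\theta_r(1-c)-\eps .
\]
\qed\end{proof}

For the rest of the section, suppose that some policy and profile violate (i) or (ii). If they violate (i), we replace $\alpha$ by $1$, which preserves \eqref{eq:top} and \eqref{eq:bottom}. Thus we have an $\alpha$-equilibrium, and either the policy has fixed priorities or $\alpha=1$.

A large player has nonnegative utility, so he pays at most $\theta_1$ and is not exhausted. The large players are therefore listed in every round, in order of their bids. Name them so that $b_1\geq b_2\geq b_3$, following the order of listing if it is the same in all rounds. In that case we call them \emph{ordered}. If they are not ordered, then two of their bids are equal and $\alpha=1$.

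Put $a_r=(1-b_r)^+$. By the \emph{earnings} of a player in a round we mean his value minus his payment in that round. By (F2), the large players listed first, second and third among the three earn at most
\begin{equation}\label{eq:earn}
\theta_1a_2,\qquad\theta_2a_3,\qquad\theta_3,
\end{equation}
respectively.

\begin{lemma}\label{lem:high}
All large players bid more than $h$.
\end{lemma}
\begin{proof}
Suppose that $b_3\leq h$. Then $a_3\geq1-h$, and \eqref{eq:top} gives
\begin{equation}\label{eq:gap}
\theta_2a_3>\frac{\alpha\theta_1}{\theta_2}(\alpha\theta_3+\eps)+3\eps>\theta_3+3\eps.
\end{equation}
Assume first that the large players are ordered. We apply Lemma~\ref{lem:secure} with $r=2$, to player 3 with $c=b_2$ and to player 1 with $c=b_3$. Together with \eqref{eq:earn}, this yields
\[
\theta_2a_2-\eps\leq\alpha\theta_3\qquad\text{and}\qquad\theta_2a_3-\eps\leq\alpha\theta_1a_2 .
\]
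Substituting the first inequality into the second contradicts \eqref{eq:gap}.

If they are not ordered, then $\alpha=1$ and there are three cases.
\begin{itemize}
\item $b_1=b_2>b_3$. Player 3 is always behind the other two, so $\theta_2a_2\leq\theta_3+\eps$ as before. Players 1 and 2 together earn at most $\theta_1a_2+\theta_2a_3$, and each can secure $\theta_2a_3-\eps$. Hence $\theta_2a_3\leq\theta_1(\theta_3+\eps)/\theta_2+2\eps$.
\item $b_1>b_2=b_3$. Players 2 and 3 together earn at most $\theta_2a_3+\theta_3$, and each can secure $\theta_2a_3-\eps$. Hence $\theta_2a_3\leq\theta_3+2\eps$.
\item $b_1=b_2=b_3$. The three together earn at most $(\theta_1+\theta_2)a_3+\theta_3$, and each can secure $\theta_1a_3-\eps$. Hence $\theta_2a_3\leq(2\theta_1-\theta_2)a_3\leq\theta_3+3\eps$.
\end{itemize}
Each case contradicts \eqref{eq:gap}.
\qed\end{proof}

The next lemma shows that the policy has no freedom at this profile, apart from resolving ties.

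\begin{lemma}\label{lem:idle}
No player is exhausted.
\end{lemma}
\begin{proof}
It remains to consider a small player $i$. Let $y$ be the expected number of clicks he receives from the first three slots. Whenever he holds one of them, some large player is behind him. So $P_i\geq hy$, by Lemma~\ref{lem:high} and (F2). The other slots give him at most $\theta_4$ clicks. Therefore
\[
0\leq u_i\leq v(y+\theta_4)-P_i\leq v\theta_4-\Big(1-\frac vh\Big)P_i ,
\]
and $P_i\leq\theta_4\,vh/(h-v)<B_{\min}$.
\qed\end{proof}

\begin{lemma}\label{lem:small}
Some small player bids at least $v$.
\end{lemma}
\begin{proof}
Suppose that the highest bid $c$ of a small player is less than $v$. By Lemmas~\ref{lem:high} and~\ref{lem:idle}, the small players fill positions $4,\dots,n$ in every round, in order of their bids.

Consider a small player who changes his bid to some $z\in(0,v)$, where at most $r-1$ other players bid $z$ or more and $r\geq4$. We claim that he obtains utility at least $\theta_r(v-z)$. His price is at most $z$, so it suffices to show that he gets $\theta_r$ clicks. If he is not exhausted after the change, he is always among the first $r$ players. If he is exhausted, he gets at least $B_{\min}/z>\theta_4$ clicks.

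If some small player has no clicks, he obtains positive utility by taking $z\in(c,v)$ and $r=4$, which is impossible in an $\alpha$-equilibrium. So all small players have clicks. As $\theta_n=0$, the last position is not always held by the same player. Hence the priorities are not fixed, and $\alpha=1$.

Let $c'$ be the lowest bid, and let the players who bid $c'$ share positions $t,\dots,n$. Then $t\geq4$ and $\theta_t>0$. One of these players is last with positive probability, so he has fewer than $\theta_t$ clicks. He pays at least $c'$ for each of them, since the last position yields none. His utility is thus less than $\theta_t(v-c')$, and he gains by taking $r=t$ and $z$ slightly above $c'$. This is a contradiction.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:public}]
By Lemmas~\ref{lem:high}, \ref{lem:idle} and~\ref{lem:small}, at least four unexhausted players bid $v$ or more. So the price of the third slot is at least $v$ in every round. The large player listed last among the three either holds this slot or gets at most $\theta_4<\theta_3(1-v)$ clicks. The third bound in \eqref{eq:earn} therefore improves to $\theta_3(1-v)$.

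By Lemma~\ref{lem:secure} with $r=3$ and $c=0$, player 3 can secure $\theta_3-\eps$. If the large players are ordered, we get $\theta_3-\eps\leq\alpha\theta_3(1-v)$, contrary to \eqref{eq:bottom}. Otherwise $\alpha=1$. Players 1 and 2 can secure $\theta_1a_2-\eps$ and $\theta_2a_3-\eps$ respectively, and summing over the three large players gives
\[
\theta_1a_2+\theta_2a_3+\theta_3-3\eps\leq u_1+u_2+u_3\leq\theta_1a_2+\theta_2a_3+\theta_3(1-v).
\]
This again contradicts \eqref{eq:bottom}.
\qed\end{proof}

Every deviation available under public budgets is also available under private ones, so we obtain:

\begin{corollary}\label{cor:lie}
In the settings of Theorem~\ref{thm:public}, but with private budgets, some player misreports his budget in every Nash equilibrium of every policy.
\end{corollary}

Two features of the model can be relaxed. First, the proof uses the pricing rule only through (A2), (F1) and (F2), so it applies to any nonnegative prices with these properties. Second, fix $\kappa\in(0,1]$ and allow the engine to moderate every player who spends at least a fraction $\kappa$ of his budget. If such players are called exhausted, the same proof works after dividing the large budgets by $\kappa$ and replacing $B_{\min}$ by $\kappa B_{\min}$.

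\section{The Lottery-Managed Second-Price Auction.}\label{sec:private}

We now turn to private budgets, and construct a policy that we call the \emph{lottery-managed} second-price auction, or \LSP. It depends only on the bids and the click-through rates. To state its welfare guarantee, let
\[
c_s=\frac{\theta_s}{\max_{j\leq s}j\theta_j}\qquad\text{and}\qquad\Lambda=\sum_{s=1}^kc_s .
\]
Since $c_s\leq1/s$, we have $\Lambda\leq1+\ln k$. Since $c_s\leq\theta_s/\theta_1$, we also have $\Lambda\leq1/(1-\rho)$ whenever $\theta_{s+1}\leq\rho\theta_s$ for all $s$ and some $\rho<1$.

\begin{theorem}\label{thm:private}
\LSP\ is a policy with fixed priorities. Under \LSP\ with private budgets, every setting has a Nash equilibrium in which $g_i\leq B_i$ for all $i$ and the liquid welfare is at least $\mathrm{OPT}/(\Lambda+2)$. In this equilibrium all players submit the same value-bid, which exceeds their valuations.
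\end{theorem}

We first analyze an auxiliary contest (Lemmas~\ref{lem:contest} and~\ref{lem:welfare}). We then use Lemma~\ref{lem:afford} to define the policy, and show that an equilibrium of the contest yields an equilibrium of the auction (Lemmas~\ref{lem:policy} and~\ref{lem:realize}).

Let $w=(w_1,\dots,w_n)$ be nonnegative weights. The \emph{$w$-lottery} lists the players of positive weight by drawing them one at a time, without replacement, with probabilities proportional to their weights. The players of weight zero follow in a fixed order. Let $X_i(w)$ be the expected click-through rate of the position of $i$. In the \emph{contest}, player $i$ chooses $w_i\in[0,B_i]$ and receives
\[
U_i(w)=v_iX_i(w)-w_i .
\]

\begin{lemma}\label{lem:contest}
The function $X_i$ is concave in $w_i$ on $[0,\infty)$. If exactly $m$ other players have positive weight, it tends to $\theta_{m+1}$ as $w_i\downarrow0$. The contest has a Nash equilibrium $w^*$ with at least two positive weights.
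\end{lemma}
\begin{proof}
Let $E_1,\dots,E_n$ be independent exponential variables of mean one, and give player $j$ the arrival time $E_j/w_j$, which is infinite if $w_j=0$. Listing the players by arrival time realizes the lottery. Let $\tau_s$ be the $s$-th earliest arrival among the players other than $i$, with $\tau_s=\infty$ if $s>m$. For $w_i>0$,
\[
X_i(w)=\sum_{s=1}^k(\theta_s-\theta_{s+1})\big(1-\E[e^{-w_i\tau_s}]\big).
\]
This expression is concave in $w_i$. As $w_i\downarrow0$ it tends to $\theta_{m+1}$, which is at least $X_i(0,w_{-i})$, so concavity extends to $w_i=0$. By dominated convergence, $X_i$ is jointly continuous at every $w$ with $w_i>0$.

A game with finitely many players, compact intervals as strategy sets, and continuous payoffs that are concave in the player's own strategy has a pure equilibrium~\cite{Debreu52}. Hence for small $\eta>0$ the contest restricted to $w_i\in[\eta,B_i]$ has an equilibrium $w^\eta$. Let $w^\eta\to w^*$ along a sequence $\eta\downarrow0$. For every $i$ and every $\omega\in(0,B_i]$,
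\begin{equation}\label{eq:limit}
\liminf U_i(w^\eta)\geq U_i(\omega,w^*_{-i}).
\end{equation}

We claim that $U_i(w^\eta)\to U_i(w^*)$ for all $i$. This follows from continuity if $w_i^*>0$. Let $Z$ be the set of the remaining players, suppose that it is nonempty, and put $t=n-|Z|+1$. Letting $\omega\downarrow0$ in \eqref{eq:limit} gives $\liminf X_i(w^\eta)\geq\theta_t$ for each $i\in Z$. With probability tending to one the players of $Z$ come last, so $\sum_{i\in Z}X_i(w^\eta)\to\theta_t+\dots+\theta_n$. These two facts force $\theta_t=\dots=\theta_n$ and $X_i(w^\eta)\to\theta_t=X_i(w^*)$ for $i\in Z$, which proves the claim.

By the claim and \eqref{eq:limit}, no positive weight is a profitable deviation from $w^*$. Weight zero is no better than the limit $\omega\downarrow0$. So $w^*$ is an equilibrium. If all its weights were zero, we would have $\theta_1=\theta_n$, which is false. If exactly one were positive, its owner would gain by halving it.
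\qed\end{proof}

We fix such an equilibrium $w^*$ and put $W=\sum_iw_i^*$. Note that $U_i(w^*)\geq0$ for all $i$.

\begin{lemma}\label{lem:welfare}
$\mathrm{OPT}\leq(\Lambda+2)\sum_i\min\{v_iX_i(w^*),B_i\}$.
\end{lemma}
\begin{proof}
Let $S$ be the set of players with $v_iX_i(w^*)<B_i$. For $i\in S$ we have $w_i^*\leq v_iX_i(w^*)<B_i$. By concavity, $w_i^*$ is then a best response among all nonnegative weights, including those above $B_i$.

If $i$ uses a weight $\omega>0$, each draw selects him with probability at least $\omega/(\omega+W)$, until he is selected. So he is among the first $j$ players with probability at least $1-(1+\omega/W)^{-j}\geq j\omega/(W+j\omega)$. Given a slot $s$, let $j\leq s$ attain the maximum in the definition of $c_s$, so that $jc_s=\theta_s/\theta_j\leq1$. The weight $\omega=c_sW/\Lambda$ gives $i$ at least $\theta_j\,jc_s/(\Lambda+jc_s)\geq\theta_s/(\Lambda+1)$ clicks. Hence
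\[
v_i\theta_s\leq(\Lambda+1)\Big(U_i(w^*)+\frac{c_sW}{\Lambda}\Big)\qquad\text{for all }i\in S\text{ and }s\leq k.
\]
Multiply by the probability that $i$ holds slot $s$ in an optimal schedule, and sum over $i\in S$ and $s\leq k$. These probabilities add up to at most one for each player and for each slot. Therefore
\begin{align*}
\mathrm{OPT}&\leq\sum_{i\notin S}B_i+(\Lambda+1)\Big(\sum_{i\in S}U_i(w^*)+W\Big)\\
&=\sum_{i\notin S}B_i+(\Lambda+1)\Big(\sum_{i\in S}v_iX_i(w^*)+\sum_{i\notin S}w_i^*\Big).
\end{align*}
The lemma follows, since $w_i^*\leq B_i$.
\qed\end{proof}

To carry out the lottery in the auction, we must be able to include a player $i$ whose effective bid is a constant. Everyone ahead of him then pays at least this constant. The next lemma shows that if the constant is chosen so that $i$ pays his own weight, no other player is forced to pay more than his.

Fix a player $i$ and the weights of the others. Let $J$ be the set of other players of positive weight, and assume that $m=|J|\geq1$. If $w_i=0$, we now place $i$ immediately after $J$. For $s\leq m$, let $R_s>0$ be the total weight remaining before the $s$-th draw, and let $I_s$ be the indicator that $i$ is among the remaining players. Define
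\[
A(w_i)=\sum_{s=1}^m\theta_s\,\E\Big[\frac{I_s}{R_s}\Big].
\]

\begin{lemma}\label{lem:afford}
The function $A$ is positive and continuous on $[0,\infty)$. Moreover, in the $w$-lottery:
\begin{enumerate}
\item[(a)] the expected clicks that $i$ receives while some member of $J$ is behind him equal $w_iA(w_i)$;
\item[(b)] the expected clicks that $j\in J$ receives while ahead of $i$ are at most $w_jA(w_i)$, with equality if $m=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first term of $A$ is positive. Expanding the expectations over all sequences of draws writes $A$ as a finite sum of products of fractions whose denominators are at least $\min_{j\in J}w_j$, so $A$ is continuous.

Some member of $J$ is behind $i$ exactly when $i$ is selected in one of the first $m$ draws. Given the earlier draws, draw $s$ selects him with probability $w_iI_s/R_s$. This proves (a).

If $j$ is ahead of $i$, he is selected in some draw $s\leq m$ with $I_s=1$. Given the earlier draws, this has probability $w_jI_s/R_s$ if $j$ still remains, and zero otherwise. Summing over $s$ proves (b). For $m=1$ there is only the first draw, at which $j$ certainly remains.
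\qed\end{proof}

We can now define the policy. Rules 1 and 2 below are its normal operation. Rules 3 and 4 handle a player whose value-bid is too low for Rule 2, and Rule 5 covers all remaining profiles.

\begin{definition}[Lottery-Managed]\label{def:lsp}
Call a player \emph{active} if his budget-bid is positive. Inactive players are always listed last, in the fixed order, with effective bid zero. Order the active players by value-bid, resolving ties by the fixed order. Call the last of them the \emph{pivot} and denote him by $i$. Let $J$ be the set of the other active players, and let $G=\sum_jg_j$. \LSP\ uses the first of the following rules that applies.
\begin{enumerate}
\item If \GSP\ on the value-bids of the active players respects their budget-bids, run it all day.

\item If $\theta_1b_i\geq G$, list the players by the $g$-lottery. The first two have effective bid $G/\theta_1$ and the others zero.

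\item Set $w_j=g_j$ for $j\neq i$. Let $w_i$ be the largest $\omega\in[0,g_i]$ with $b_iA(\omega)\geq1$, or zero if there is none, and let $p=\min\{b_i,1/A(w_i)\}$. List the players by the $w$-lottery. Give effective bid $p$ to the pivot, to everyone ahead of him, and to the next active player after him, if any. Give zero to the others. Finally, for each $j\in J$ who now pays less than $g_j$, consider the rounds in which $j$ is first and another member of $J$ is second. Raise the first two effective bids in these rounds by the common amount $d_j$ that brings his payment to $g_j$. This rule applies if no resulting effective bid exceeds the corresponding value-bid.

\item If $\theta_1b_i\geq G-g_i$, then for each $j\in J$, with probability $g_j/(\theta_1b_i)$, list $j$ first and the pivot second. With the remaining probability, list the pivot first and a member of $J$ second. The first two have effective bid $b_i$, and the others follow with effective bid zero.

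\item Otherwise, apply depletion to the active players.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:policy}
\LSP\ is a well-defined policy with fixed priorities. Under Rule 2 every player pays his budget-bid. Under Rules 3 and 4 every $j\in J$ pays $g_j$, while the pivot pays $w_i$ and $\theta_1b_i-(G-g_i)$, respectively.
\end{lemma}
\begin{proof}
Inactive players pay zero, so they are exhausted and may be moderated. Rules 1 and 5 give admissible schedules. If Rule 1 does not apply, there are at least two active players, so $J$ is nonempty.

Under Rule 2, player $j$ is first with probability $g_j/G$. He then pays $G$, and otherwise he pays nothing. So everyone is exhausted. Also $G/\theta_1\leq b_i\leq b_j$ for every active $j$.

Consider the schedule constructed in Rule 3. The pivot has price $p$ when a member of $J$ is behind him, and price zero otherwise. By Lemma~\ref{lem:afford}(a) he pays $p\,w_iA(w_i)$. This equals $w_i$, because $w_i>0$ implies $p=1/A(w_i)$. If $w_i=g_i$, he is exhausted. If $w_i<g_i$, then $b_iA(\omega)<1$ for all $\omega\in(w_i,g_i]$. By continuity $b_iA(w_i)\leq1$, so his effective bid is always $p=b_i$, as (A3) requires.

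Before the final step of Rule 3, a player $j\in J$ has price $p$ when ahead of the pivot and price zero when behind him. By Lemma~\ref{lem:afford}(b) he pays at most $p\,g_jA(w_i)\leq g_j$. If $|J|\geq2$, the rounds used for $j$ in the final step have positive probability, and the raise changes only the price of $j$. So $d_j$ exists. If $J=\{j\}$, then $A(0)=\theta_1/g_j$, and the failure of Rule 1 means that $b_iA(0)>1$. Hence $p=1/A(w_i)$, and by the equality in Lemma~\ref{lem:afford}(b) player $j$ already pays $g_j$. In both cases all of $J$ is exhausted. The schedule is thus admissible whenever the rule applies.

Under Rule 4, the stated probabilities add up to at most one, and each $j\in J$ pays $g_j$. The pivot always has effective bid $b_i$. He pays $\theta_1b_i-(G-g_i)$, which is less than $g_i$ because Rule 2 does not apply. No effective bid exceeds $b_i$, the lowest active value-bid.

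Finally, Rules 1 and 5 resolve ties by the fixed order, and the other rules leave at most one player unexhausted. So the priorities are fixed.
\qed\end{proof}

\begin{lemma}\label{lem:realize}
For every sufficiently large $M$, the bids $\langle M,w_j^*\rangle$, $j=1,\dots,n$, form a Nash equilibrium of \LSP\ in which player $j$ receives $X_j(w^*)$ clicks and pays $w_j^*$.
\end{lemma}
\begin{proof}
Let $V=\max_jv_j$, and let $\mu$ be the least positive weight in $w^*$. Put
\[
\bar b=V+\frac W{\theta_1}\qquad\text{and}\qquad Q=W+\theta_1\bar b,
\]
and take any $M\geq\bar b+Q^2/(\theta_1\mu)$. At least two players are active and $\theta_1M>W$, so Rule 1 fails and Rule 2 applies. This gives the stated clicks and payments.

Suppose that player $\ell$ deviates to $\langle b,g\rangle$, and let $m\geq1$ be the number of other active players. None of the following outcomes gives him more than $U_\ell(w^*)$:
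\begin{enumerate}
\item[(O1)] receiving $X_\ell(\omega,w^*_{-\ell})$ clicks and paying $\omega$, for some $\omega>0$;
\item[(O2)] receiving at most $\theta_{m+1}$ clicks;
\item[(O3)] paying at least $V$ per click, or at least $\theta_1V$ in total.
\end{enumerate}
Indeed, (O1) is a deviation in the contest if $\omega\leq B_\ell$, and violates his budget otherwise. By Lemma~\ref{lem:contest}, (O2) is no better than the limit of (O1) as $\omega\downarrow0$. Under (O3) his utility is at most zero. We show that every deviation leads to one of these outcomes.

\smallskip
\noindent\emph{Case 1: $g=0$.} Rule 1 applies if $m=1$, and Rule 2 applies otherwise. All $m$ active players are always ahead of him, which gives (O2).

\smallskip
\noindent\emph{Case 2: $g>0$ and $\ell$ is not the pivot.} The pivot then bids $M$. Under Rules 1 and 5 the pivot pays nothing and is never withdrawn, so $\ell$ pays at least $M$ per click, which gives (O3). Rule 2 gives (O1) with $\omega=g$. Under Rules 3 and 4 he pays $g$, and the failure of Rule 2 implies $g>\theta_1M-W\geq\theta_1V$. This is again (O3).

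\smallskip
\noindent\emph{Case 3: $g>0$ and $\ell$ is the pivot.} Rule 1 gives (O2), and Rule 2 gives (O1). Rule 3 gives (O1) if the weight $w_\ell$ that it selects is positive, and (O2) if that weight is zero.

It remains to treat the case that none of the first three rules applies. We claim that then $b>\bar b$. Suppose that $b\leq\bar b$, and consider the schedule constructed in Rule 3. The weight $w_\ell$ equals the payment of $\ell$, so it is at most $\theta_1\bar b$, and the total weight is at most $Q$. If $m=1$, no bids are raised. If $m\geq2$, then $j\in J$ is first and another member of $J$ is second with probability at least $(w_j^*/Q)(\mu/Q)$. His shortfall is at most $w_j^*$, so $d_j\leq Q^2/(\theta_1\mu)$. As $p\leq b\leq\bar b$, all members of $J$ have effective bids at most $M$. So Rule 3 applies, and the claim follows.

Now $\theta_1b>\theta_1V+W$ and $G-g\leq W$. Hence Rule 4 applies, and $\ell$ pays $\theta_1b-(G-g)>\theta_1V$. This is (O3).
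\qed\end{proof}

Since $w_j^*\leq B_j$ for all $j$, Theorem~\ref{thm:private} follows from Lemmas~\ref{lem:welfare}, \ref{lem:policy} and~\ref{lem:realize}.

\section{Discussion}

In \GSP, a bid sets the price of the slot above the one its owner holds, and an equilibrium relies on his readiness to take that slot. A budget can remove this readiness even though it amply covers what he actually buys. Theorem~\ref{thm:public} shows that no treatment of the players who spend their budgets can repair the damage. An engine that wants stability with true budgets must give up (F1) or (F2). For instance, it could sometimes sell a higher slot for less than the bid of a lower player who has money left. Theorem~\ref{thm:private} shows that the engine can keep both properties if players choose their budget-bids. The roles of the two cases are the opposite of those in truthful mechanism design, where private budgets are the obstacle~\cite{DLN12}.

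Both results have limits. Theorem~\ref{thm:public} needs four slots, the condition $\theta_2^2>\theta_1\theta_3$, and a steep drop after the third slot. We do not know whether some policy is stable with public budgets for two or three slots, or for geometric click-through rates. Theorem~\ref{thm:private} provides one good equilibrium, and says nothing about the others or about how players would reach it. That equilibrium is also far from everyday \GSP\ bidding, since players compete only through their budgets and all charges are collected in the top slot. It remains open whether throttling alone, or pacing with constant effective bids, can guarantee stability with private budgets. We also do not know whether stability can be guaranteed without bids above the valuations, or together with a constant fraction of the optimal liquid welfare for all click-through rates.

\end{document}
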